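# The Shelf Life of a Sparse MIDAS Regression: Estimation and Prediction with Overlapping Almon Lags

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately a group-sparse MIDAS regression can forecast $\ell$ periods after the end of its estimation sample. Suppose that $s$ out of $G$ Gaussian predictors are relevant, that the sample has $T$ periods, and that each lag window spans $L$ periods. With $k=s\log(eG/s)$, the minimax risk is of exact order
$$\sigma_0^2\,\frac kT\Big(1+\frac{k\min\{\ell,L\}}{T}\Big)^{2\nu+1},\qquad \nu=\min\{\lfloor p/2\rfloor,\,p-r\},$$
where $p$ is the degree of the Almon polynomial and $r$ the number of endpoint restrictions. With long windows, a fitted model therefore starts to deteriorate after $T/k$ periods, although its parameters are constant. We also find the order of the smallest sparse eigenvalue of the design and the minimax risk for the coefficients, which the spike-and-slab posterior attains. If $\nu\ge1$, $kL/T\to\infty$ and $G$ exceeds $T$ by a power, the Group Lasso is inconsistent for every value of its penalty. A Group Lasso on differenced data is optimal.

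*Keywords:* MIDAS regressions, Almon lags, Minimax risk, Sparse eigenvalues, Posterior contraction. *JEL:* C11, C22, C53, C55.

## 1. Introduction

Mixed-data sampling (MIDAS) regressions summarize a long window of high-frequency lags by a few parameters (Ghysels et al., 2007). With the polynomial weights of Almon (1965) the model is linear, and each predictor contributes one small group of coefficients. Group penalties are then natural when predictors are numerous. Mogliani and Simoni (2021) propose a Bayesian Group Lasso with a spike-and-slab prior, and Babii et al. (2022) a sparse-group Lasso.

The in-sample rate of Mogliani and Simoni does not depend on the window length. Their bounds for the coefficients and for out-of-sample prediction divide that rate by a sparse eigenvalue of the design, which they leave unevaluated, and they note that the out-of-sample rate might be slower. There is a reason to expect this. Consecutive windows share most of their observations, so the Almon regressors are persistent even when the predictors are white noise.

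Existing theory describes the case where this persistence is harmless. With independent observations the minimax rate is $k/T$ (Raskutti et al., 2011; Lounici et al., 2011). Basu and Michailidis (2015) and Wong et al. (2020) give Lasso bounds for time series, and Ziemann et al. (2024) remove the mixing time from the leading term after a burn-in. For our design their sample size conditions require at least $T\gtrsim kL$, while Babii et al. (2022) hold the mixing rate fixed. Closest to our analysis is the lower bound of Mei and Shi (2024) on restricted eigenvalues of unit-root regressors. Tonini et al. (2024) document the damage that serial correlation does to the Lasso and propose filtering the predictors. We know of no minimax characterization for $kL\gg T$.

In the present paper we ask how long a fitted sparse MIDAS regression remains accurate, and what the lag polynomial has to do with it. We give matching upper and lower bounds for every gap $\ell$, on both sides of the threshold $kL=T$. The exponent $2\nu+1$ is set by the Almon polynomial that vanishes to the highest order at both ends of the window.

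Beyond the threshold, the spike-and-slab posterior remains optimal, whereas the Group Lasso can do as badly as the zero estimator. Failures of convex penalties are known for specially constructed designs (Zhang et al., 2017) and for cointegrated regressors (Chen et al., 2026). Ours occurs with independent white-noise predictors and a well-conditioned population covariance.

Section 2 introduces the model and a forecasting rule. Section 3 gives the minimax results, and Section 4 studies Bayesian and penalized estimators. Section 5 concludes. All proofs are in the Appendix.

## 2. MIDAS regressions with overlapping windows

### 2.1 Basic setup

The predictors $x_n=(x_{1,n},\dots,x_{G,n})'$ are indexed by high-frequency dates $n\in\mathbb Z$, and $y_t$ is observed at date $mt$. A window contains $C$ lags, so it spans $L:=C/m$ periods.

Fix $0\le r\le p$. Let $\mathcal P$ be the space of polynomials of degree at most $p$ with $P^{(i)}(1)=0$ for $0\le i<r$. It has dimension $g=p-r+1$. Fix any basis, write $P_u$ for the polynomial with coordinates $u\in\mathbb R^g$, and set
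$$B_u(c):=C^{-1/2}P_u\Big(\frac c{C-1}\Big)\quad\text{for }0\le c\le C-1,\qquad B_u(c):=0\quad\text{otherwise}.$$
The regressors $Z_{j,t}\in\mathbb R^g$ and the response are given by
$$Z_{j,t}'u=\sum_cB_u(c)\,x_{j,mt-c},\qquad y_t=\sum_{j=1}^GZ_{j,t}'\theta_{0,j}+\epsilon_t=Z_t'\theta_0+\epsilon_t. \tag{1}$$
We omit the direct-forecast horizon, which only shifts the index of $x$.

Let $Z$ be the $T\times Gg$ design and $Z_j$ its $j$th block of columns. Let $\Theta(s)$ be the set of vectors with at most $s$ nonzero groups, and put $k:=s\log(eG/s)$.

The largest order to which a nonzero element of $\mathcal P$ can vanish at both $0$ and $1$ is
$$\nu:=\min\{\lfloor p/2\rfloor,\,p-r\}.$$
Let $u_*$ be a unit vector with $P_{u_*}(z)\propto z^\nu(1-z)^{\max\{\nu,r\}}$. Our rates involve
$$\Psi(\ell):=\Big(1+\frac{k\min\{\ell,L\}}T\Big)^{2\nu+1},\qquad\Psi:=\Psi(L).$$

### 2.2 Long differences and a corrected forecast

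Let $K$ be a sufficiently large constant, and put $q:=p+1$, $b:=\lfloor T/(Kk)\rfloor$ and $H:=mb$. For $t>qb$ define
$$\tilde y_t:=\sum_{i=0}^q(-1)^i\binom qi y_{t-ib},$$
and define $\tilde Z_t$ and $\tilde\epsilon_t$ likewise. Differencing annihilates the lag polynomial inside the window and leaves only its two edges. Accordingly, let
$$E_h(u):=\sum_{c=0}^{h-1}\big\{B_u(c)^2+B_u(C-1-c)^2\big\},\qquad\|\theta\|_E^2:=\sum_{j=1}^GE_H(\theta_j).$$

To forecast at $\tau=T+\ell$, compute an estimator $\hat\theta$ from the first $T_1:=\lfloor3T/4\rfloor$ observations, and let $d:=\max\{b,\ell\}$. If $d<L$, fit a polynomial $\hat R(t)$ of degree $p$ by least squares to the residuals $y_t-Z_t'\hat\theta$, $T-d<t\le T$. If $d\ge L$, set $\hat R=0$. The forecast is
$$\hat y_\tau:=Z_\tau'\hat\theta+\hat R(\tau). \tag{2}$$
This is a polynomial version of intercept correction (Clements and Hendry, 1996), used here in a model without structural change.

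## 3. Theoretical properties

**Assumption 3.1.** The process $(x_n)$ is centered, stationary and Gaussian. For a constant $\kappa$, its autocovariances satisfy
$$\sum_n\Gamma(n)e^{-in\xi}\succeq\kappa^{-1}I\ \text{ for all }\xi,\qquad\sum_n(1+|n|)^{1/2}\|\Gamma(n)\|_{op}\le\kappa.$$
The errors are i.i.d. $\mathcal N(0,\sigma_0^2)$ and independent of $(x_n)$.

**Assumption 3.2.** We have $1\le s\le G/4$ and $C\ge\max\{m,p+2\}$. As $T\to\infty$, $G\to\infty$, $k/T\to0$ and $L/T\to0$.

Assumption 3.1 allows serial and cross-sectional correlation. It covers, after centering, the predictors simulated by Mogliani and Simoni (2021). It also implies that the eigenvalues of $\mathbf E[Z_tZ_t']$ are bounded above and away from zero. Assumption 3.2 leaves $kL/T$ unrestricted.

The symbols $\lesssim$ and $\asymp$ refer to all large $T$. Their constants depend only on $p,r,\kappa$, the basis and other quantities declared fixed.

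### 3.1 Sparse eigenvalues and coefficients

Let $\phi(s):=\min\{\|Z\theta\|^2/(T\|\theta\|^2):0\ne\theta\in\Theta(s)\}$.

**Theorem 3.1.** *Suppose Assumptions 3.1 and 3.2 hold.*

*(i) For each fixed integer $A\ge2$, $\phi(As)\gtrsim1/\Psi$ with probability tending to one, and $\phi(As)=O_P(1/\Psi)$.*

*(ii)* $\displaystyle\inf_{\hat\theta}\sup_{\theta_0\in\Theta(s)}\mathbf E\|\hat\theta-\theta_0\|^2\asymp\sigma_0^2\frac kT\Psi.$

In the notation of Mogliani and Simoni, $\phi=\tilde\phi\,\|Z\|_o^2/T$. Part (i) therefore evaluates the denominator in their Theorem 4.2, and part (ii) shows that no estimator can avoid it.

Overlap costs only a constant while $k\lesssim T/L$. Uniformly consistent estimation is possible exactly when
$$k=o\big(T/L^{(2\nu+1)/(2\nu+2)}\big).$$
Thus neither $T$ nor the number $T/L$ of disjoint windows is the relevant sample size.

### 3.2 Out-of-sample prediction

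**Theorem 3.2.** *Suppose Assumptions 3.1 and 3.2 hold. Uniformly over integers $\ell\ge1$,*
$$\inf_{\hat y}\sup_{\theta_0\in\Theta(s)}\mathbf E\big(\hat y-Z_{T+\ell}'\theta_0\big)^2\asymp\sigma_0^2\,\frac kT\Big(1+\frac{k\min\{\ell,L\}}T\Big)^{2\nu+1}.$$
*The infimum is over all functions of $y_1,\dots,y_T$ and the entire path of the predictors. The rate is attained by (2), with $\hat\theta$ minimizing $\|\tilde y-\tilde Z\theta\|$ over $\Theta(s)$ on the first $T_1$ observations.*

When $kL\gg T$ there are three phases. For $T/k$ periods the risk is that of a regression with independent observations. It then grows like $\ell^{2\nu+1}$. It levels off once the forecast window has left the sample.

The intuition is that a search over sparse models can match about $k$ low frequencies of the signal with the wrong predictors. The resulting error behaves locally like a $\nu$-times integrated random walk. The data hold it down inside the sample, and it drifts afterwards.

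Endpoint restrictions lower the exponent only if $r>\lceil p/2\rceil$. For cubic polynomials the exponent is $3$ when $r=0,1,2$, and $1$ when $r=3$.

The simulations of Mogliani and Simoni use $T=200$, $L=8$ and $s=5$, which gives $kL/T\approx0.7$ at $G=50$. This suggests that the threshold is within reach of ordinary applications, although we do not track constants.

## 4. Bayesian and penalized estimators

### 4.1 The spike-and-slab posterior

Consider the BMIDAS-AGL-SS prior of Mogliani and Simoni (2021). Given $(\pi_0,\sigma)$ the groups are independent. Each is zero with probability $\pi_0$, and otherwise has density proportional to $(\lambda_j/\sigma)^g\exp(-\lambda_j\|\theta_j\|/\sigma)$. Independently, $\sigma^2$ has a fixed inverse Gamma prior and $\pi_0\sim\mathrm{Beta}(G^v,1)$.

**Assumption 4.1.** The numbers $\sigma_0>0$, $v>1$ and $\bar a>0$ are fixed. The $\lambda_j\in[G^{-\bar a},G^{\bar a}]$ are nonrandom, $s\log G\lesssim k$, and $\log T\lesssim\log G$.

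Let $\Theta_\lambda(s):=\{\theta\in\Theta(s):\sum_j\lambda_j\|\theta_j\|\le\bar ak\}$.

**Theorem 4.1.** *Under Assumptions 3.1, 3.2 and 4.1 there are constants $A,M$ such that, uniformly over $\theta_0\in\Theta_\lambda(s)$,*
$$\mathbf E\,\Pi\Big(\theta\in\Theta(As),\ \|Z(\theta-\theta_0)\|^2\le M\sigma_0^2k,\ \|\theta-\theta_0\|^2\le M\sigma_0^2\frac kT\Psi\ \Big|\ y,Z\Big)\to1.$$

The first two conclusions are of a known kind (Castillo et al., 2015; Mogliani and Simoni, 2021), and we prove them under our assumptions for completeness. The third shows that the posterior reaches the rate of Theorem 3.1 without knowing $s$ or $\sigma_0$.

If $k\Psi/T$ is bounded and $\max_j\lambda_j\lesssim\log G$, the parameters in our lower bound can be taken in $\Theta_\lambda(s)$. The rate is then minimax over this smaller class as well.

### 4.2 Failure of the Group Lasso

The Group Lasso minimizes $\frac12\|y-Z\theta\|^2+\lambda\sum_j\|\theta_j\|$.

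**Theorem 4.2.** *Suppose Assumptions 3.1 and 3.2 hold, $\nu\ge1$, $kL/T\to\infty$, and $G\ge T^{1+\gamma}$ for a fixed $\gamma>0$. Let $S$ be a nonrandom set of $s$ predictors.*

*(i) There is a random variable $\chi_T=O_P\big(\sqrt{T/(kL)}+1/\sqrt{\log G}\big)$, depending only on $S$ and the predictors, with the following property. For every $\theta_0$ supported on $S$, every $y\in\mathbb R^T$, every $\lambda>0$ and every Group Lasso solution $\hat\theta$,*
$$\|\hat\theta-\theta_0\|^2\ge\sum_{j\in S}(u_*'\theta_{0,j})^2-\chi_T\,s\max_j\|\theta_{0,j}\|^2.$$

*(ii) Replace the penalty by $\lambda\sum_j\|\theta_j\|_{(j)}$, where the norms $\|\cdot\|_{(j)}$ may depend on the data but are within fixed factors of the Euclidean norm. Let $\theta_{0,j}=\pm\beta u_*$ on $S$ and $\theta_{0,j}=0$ elsewhere. With probability tending to one, all solutions satisfy $\|\hat\theta-\theta_0\|\gtrsim\|\theta_0\|$, simultaneously for all $\beta,\lambda>0$ and all $y$.*

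The statement holds for every $y$ and $\lambda$, so neither cross-validation nor a stronger signal helps. Part (ii) includes the Lasso and the sparse-group Lasso.

Suppose the relevant predictors share a lag shape $u$ and have comparable coefficients. The relative squared error is then at least $(u_*'u)^2/\|u\|^2-o_P(1)$. The leading term is positive for almost every $u$, and equals one for $u=u_*$. With a basis orthonormal in $L^2[0,1]$, it is positive for every nonzero nonnegative lag shape.

For example, take $p=3$, $r=2$, $G=T^2$, $s\asymp T^{3/5}$, $L\asymp T^{1/2}$ and $\theta_{0,j}=u_*/\sqrt s$ on $S$. The posterior with $\lambda_j=1$ has squared error $O_P(T^{-1/10}\log^4T)$. Every point of the Group Lasso path has squared error at least $1-o_P(1)$.

### 4.3 A differenced Group Lasso

The failure can be repaired by a convex program. We difference the data and then standardize each group, in the spirit of Simon and Tibshirani (2012):
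$$\hat\theta\in\arg\min_\theta\ \tfrac12\|\tilde y-\tilde Z\theta\|^2+\lambda\sum_jE_H(\theta_j)^{1/2},\qquad\lambda=K'\sigma_0\sqrt{T\log G}. \tag{3}$$

**Theorem 4.3.** *Suppose Assumptions 3.1 and 3.2 hold, $s\log G\lesssim k$, and $K,K'$ are sufficiently large constants. Uniformly over $\theta_0\in\Theta(s)$:*

*(i) The estimator (3) satisfies $\|\hat\theta-\theta_0\|^2\lesssim\sigma_0^2k\Psi/T$ with probability tending to one.*

*(ii) Used in (2), it gives $(\hat y_\tau-Z_\tau'\theta_0)^2=O_P(\sigma_0^2k\Psi(\ell)/T)$, uniformly in $\ell$.*

*Under Assumption 4.1, conclusion (ii) also holds over $\Theta_\lambda(s)$ when $\hat\theta$ is a draw from the posterior based on the first $T_1$ observations.*

## 5. Concluding remarks

Almon polynomials make the number of parameters independent of the window length, but the out-of-sample risk still depends on it. Once $k$ exceeds the number of disjoint windows, a model must be updated about every $T/k$ periods to retain the usual rate. In the same regime, the choice between a spike-and-slab prior and a Group Lasso can decide consistency.

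Our results concern Gaussian exogenous predictors and nonrandom prior penalties. The procedures (2) and (3) use the order of $s$. Theorem 4.2 does not cover adaptive penalties whose weights have unbounded ratios. We also leave open whether the posterior forecast attains the rate for $\ell<L$ without the correction in (2).

## Appendix

By Assumption 3.1, every finite collection of the $x_{j,n}$ has covariance between $\kappa^{-1}I$ and $\kappa I$. By Assumption 3.2, $k\to\infty$, $b\to\infty$ and $b=o(T)$. The set $\Theta(As)$ is a union of at most $e^{Ak}$ subspaces of dimension at most $gAs$. We write $N:=T/L$ and $B_*:=B_{u_*}$.

### A.1 Preliminary lemmas

**Lemma A.1.** *If $X\sim\mathcal N(0,\Sigma)$, $\Sigma\neq0$ and $w>0$, then*
$$\mathbf P\big(\|X\|^2\ge2\operatorname{tr}\Sigma+4\|\Sigma\|_{op}w\big)\le e^{-w},\qquad\mathbf P\big(\|X\|^2\le w\operatorname{tr}\Sigma\big)\le(ew)^{\operatorname{tr}\Sigma/(2\|\Sigma\|_{op})}.$$
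*Moreover, let $\zeta$ be centered Gaussian with $\operatorname{Var}(\zeta'\theta)\le\theta'\Omega\theta$ on $\Theta(As)$, where $\Omega\succeq0$. Then $(\zeta'\theta)^2\le W\theta'\Omega\theta$ on $\Theta(As)$, for a variable $W$ such that $\mathbf EW^2\lesssim k^2$ and $W\lesssim k$ with probability tending to one.*

*Proof.* Let $\mu_i$ be the eigenvalues of $\Sigma$, $\bar\mu$ their maximum, and $D=\operatorname{tr}\Sigma/\bar\mu$. The first bound follows from $\mathbf Ee^{\|X\|^2/(4\bar\mu)}\le e^{D/2}$. By concavity of the logarithm,
$$\mathbf Ee^{-z\|X\|^2}=\prod_i(1+2z\mu_i)^{-1/2}\le(1+2z\bar\mu)^{-D/2}.$$
Markov's inequality with $z=1/(2w\bar\mu)$ gives the second bound.

On each subspace, the largest ratio $(\zeta'\theta)^2/\theta'\Omega\theta$ is the squared norm of a Gaussian vector of dimension at most $gAs$ and covariance at most $I$. A union bound gives $\mathbf P(W\ge2gAs+4Ak+4w)\le e^{-w}$. ∎

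**Lemma A.2.** *For integers $h\ge p+1$ let $\delta_h=\min\{h/C,1\}$. Uniformly in $h$, $C$ and $u$,*
$$\sum_{c=0}^{h-1}B_u(c)^2\asymp\sum_{i=0}^p\delta_h^{2i+1}P_u^{(i)}(0)^2, \tag{A1}$$
*and likewise at the other endpoint. Consequently, for $h'\ge h$,*
$$E_h(u)\gtrsim\delta_h^{2\nu+1}\|u\|^2,\qquad E_{h'}(u)\lesssim(\delta_{h'}/\delta_h)^{2\nu+1}E_h(u). \tag{A2}$$

*Proof.* For (A1) we may take $h\le C$. On polynomials of degree at most $p$, the quadratic forms $h^{-1}\sum_{c=0}^{h-1}P(c/h)^2$ are positive definite and converge to $\int_0^1P^2$. They are therefore uniformly equivalent to $\sum_iP^{(i)}(0)^2$. Apply this to $P(z)=P_u(zh/(C-1))$.

By the definition of $\nu$, the form $\sum_{i\le\nu}\{P_u^{(i)}(0)^2+P_u^{(i)}(1)^2\}$ is positive definite. This gives the first part of (A2).

For the second part, the terms of (A1) with $i\le\nu$ grow by at most $(\delta_{h'}/\delta_h)^{2\nu+1}$. The other terms are $\lesssim\delta_{h'}^{2\nu+1}\|u\|^2$, and the first part bounds them. ∎

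In particular,
$$\|\theta\|^2\lesssim\Psi\|\theta\|_E^2. \tag{A3}$$

Let $\tilde Z$ be built from the first $n$ observations, where $T/2\le n\le T$. Put $Q(\theta)=\|\tilde Z\theta\|^2/(T\|\theta\|_E^2)$, and let $Q_{\min},Q_{\max}$ be its extremes on $\Theta(As)\setminus\{0\}$.

**Lemma A.3.** *There is $w_0>0$, independent of $A$ and $K$, with the following property. If $K$ is large enough given $A$, then for large $T$,*
$$\mathbf P(Q_{\min}\le w\ \text{ or }\ Q_{\max}\ge1/w)\le w^k\qquad\text{for all }0<w\le w_0.$$

*Proof.* The differenced regressors have weights $\tilde B_u(c)=\sum_i(-1)^i\binom qiB_u(c-iH)$. A difference of order $q$ annihilates polynomials of degree $p$, so $\tilde B_u$ is supported on $[0,qH)\cup[C,C+qH)$. Its values there involve only lags within $qH$ of an endpoint. Hence $\|\tilde B_u\|^2\lesssim E_{qH}(u)\lesssim E_H(u)$.

For $0\le c<H$ we have
$$\tilde B_u(c)=B_u(c),\qquad\tilde B_u(C-1+qH-c)=(-1)^qB_u(C-1-c).$$
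Hence also $\|\tilde B_u\|^2\ge E_H(u)/2$.

Fix $\theta$ with $\|\theta\|_E=1$, and write $\tilde Z\theta=Fx$, where $x$ stacks the predictors involved. The diagonal entries of $FF'$ are equal and of order one. Entry $(t,t')$ vanishes unless $m(t-t')$ is within $qH$ of $0$, $C$ or $-C$. Each row thus has at most $9qb$ nonzero entries, and $\|FF'\|_{op}\lesssim b$.

It follows that the covariance of $\tilde Z\theta/\sqrt T$ has trace in $[c_1,c_2]$ and operator norm at most $c_2/(Kk)$, with $c_1,c_2$ independent of $K$. Let $w_0=\min\{1/3,\,1/(16c_2),\,(c_1/4e)^2\}$. For $w\le w_0$, Lemma A.1 gives
$$\mathbf P\big(Q(\theta)\le4w\big)\le w^{c_1Kk/(4c_2)},\qquad\mathbf P\big(Q(\theta)\ge1/(4w)\big)\le w^{Kk/(32c_2)}.$$

Take a $w$-net of the $\|\cdot\|_E$-unit sphere of each subspace. Together the nets have at most $e^{Ak}(3/w)^{gAs}\le w^{-(1+2g)Ak}$ points. For large $K$, all these points satisfy $4w<Q<1/(4w)$, except with probability $w^k$. On that event,
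$$\sqrt{Q_{\max}}<\frac{1}{2\sqrt w(1-w)}<\frac1{\sqrt w},\qquad\sqrt{Q_{\min}}>2\sqrt w-w\sqrt{Q_{\max}}>\sqrt w.\qquad∎$$

Write $\hat B(\xi)=\sum_cB(c)e^{ic\xi}$. Let $u_\circ$ be the coordinate vector of $(1-z)^p\in\mathcal P$, and $B_\circ:=B_{u_\circ}$.

**Lemma A.4.** *For $|\xi|\le\pi$, $|\hat B_*(\xi)|\lesssim\sqrt C(1+C|\xi|)^{-\nu-1}$. If $p\ge1$ and $C\ge4$, then $|\hat B_\circ(\xi)|\gtrsim\sqrt C(1+C|\xi|)^{-1}$.*

*Proof.* Clearly $|\hat B_*|\lesssim\sqrt C$. The difference of order $\nu+1$ of $B_*$, at lag one, has at most $C$ interior terms of size $O(C^{-\nu-3/2})$. It has $2(\nu+1)$ boundary terms, which are $O(C^{-\nu-1/2})$ because $P_{u_*}$ vanishes to order $\nu$ at both ends. Thus $|1-e^{i\xi}|^{\nu+1}|\hat B_*(\xi)|\lesssim C^{-\nu-1/2}$, which proves the first claim.

If $C|\xi|\le1$, then $\operatorname{Re}\hat B_\circ(\xi)\ge\cos(1)\sum_cB_\circ(c)\gtrsim\sqrt C$.

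Otherwise let $\pi_c=\sqrt C\{B_\circ(c-1)-B_\circ(c)\}$ for $1\le c<C$. These numbers are nonnegative and sum to one, and $\pi_c\gtrsim1/C$ for $c\le n:=\lfloor C/2\rfloor$. Therefore
$$\sqrt C\,|\xi|\,|\hat B_\circ(\xi)|\ge\Big|1-\sum_c\pi_ce^{ic\xi}\Big|\gtrsim\frac1n\sum_{c=1}^n(1-\cos c\xi).$$
If $n|\xi|\ge2\pi$, the last average is at least $1/2$, since $|\sum_{c\le n}\cos c\xi|\le\pi/|\xi|$. If $1/3\le n|\xi|<2\pi$, it is bounded below by applying $1-\cos c\xi\ge2c^2\xi^2/\pi^2$ to the terms $c\le n/2$. ∎

### A.2 A least favorable prior

For $s\le G/4$, Massart (2007, Lemma 4.10) gives at least $\exp\{0.233\,s\log(G/s)\}$ vectors in $\{0,1\}^G$, each with $s$ ones, at pairwise Hamming distances above $s/2$. Dividing by $\sqrt s$ yields a set $\mathcal A$ of unit vectors with squared distances at least $1/2$ and $k/10\le\log|\mathcal A|\le k$.

For $\eta\in(0,1]$, draw $\alpha$ uniformly from $\mathcal A$, independently of $(x,\epsilon)$, and set
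$$\theta_{0,j}=\rho\,\alpha_ju_*,\qquad\rho^2=\eta\,\sigma_0^2k\Psi/T.$$
Let $I_n$ be the mutual information between $\alpha$ and $(y_1,\dots,y_n)$, conditional on the path $x$. As in Wang et al. (2010), we bound it by a Gaussian entropy.

**Lemma A.5.** *Uniformly in $\eta$, $I_{2T}\lesssim\eta^{1/(2\nu+2)}k$.*

*Proof.* Let $\Sigma$ be the Toeplitz matrix of order $2T$ with entries $\sum_cB_*(c)B_*(c+m(t-t'))$. The signal $(Z_t'\theta_0)_{t\le2T}$ has covariance at most $\kappa\rho^2\Sigma$. Conditioning reduces entropy, and the Gaussian law maximizes entropy for a given covariance. Hence
$$I_{2T}\le\tfrac12\log\det(I+\kappa\rho^2\sigma_0^{-2}\Sigma).$$
If $kL\le T$, the right side is $\lesssim\rho^2\sigma_0^{-2}\operatorname{tr}\Sigma\lesssim\eta k$.

Suppose $kL>T$. By Lemma A.4 and $L\ge1$, the symbol of $\Sigma$ satisfies, for $|\omega|\le\pi$,
$$f(\omega)=\frac1m\sum_{l=0}^{m-1}\Big|\hat B_*\Big(\frac{\omega+2\pi l}m\Big)\Big|^2\lesssim\sum_{l\in\mathbb Z}\frac{L}{(1+L|\omega+2\pi l|)^{2\nu+2}}\lesssim\frac L{(1+L|\omega|)^{2\nu+2}}.$$
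The entries of $\Sigma$ vanish for $|t-t'|\ge L$, and $L\le T$. So $\Sigma$ is a principal submatrix of the circulant of order $3T$ with eigenvalues $f_i=f(2\pi i/(3T))$, $-3T/2<i\le3T/2$. Since $N\ge1$,
$$\frac{\rho^2}{\sigma_0^2}f_i\lesssim\eta\,\frac kT\Big(\frac kN\Big)^{2\nu+1}\frac TN\Big(\frac N{1+|i|}\Big)^{2\nu+2}=\eta\Big(\frac k{1+|i|}\Big)^{2\nu+2}.$$
A principal minor of a matrix $\succeq I$ is at most its determinant. Therefore, for a constant $c_3$,
$$I_{2T}\le\int_0^\infty\log\big\{1+c_3\eta(k/z)^{2\nu+2}\big\}\,dz\lesssim\eta^{1/(2\nu+2)}k.\qquad∎$$

We use two facts about recovering $\alpha$ from $x$ and $n$ observations. By Fano's inequality, every decoder satisfies
$$\mathbf P(\hat\alpha=\alpha)\le(I_n+\log2)/\log|\mathcal A|. \tag{A4}$$
Let $\phi_n$ denote $\phi$ for sample size $n$. The candidate mean vectors have squared distances at least $n\phi_n(2s)\rho^2/2$. By a Gaussian tail bound and a union bound, the least squares decoder satisfies
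$$\mathbf P(\hat\alpha\ne\alpha\mid x)\le\exp\Big\{k-\frac{\eta\,n}{16\,T}\,k\,\Psi\,\phi_n(2s)\Big\}. \tag{A5}$$

### A.3 Proofs

#### A.3.1 Proof of Theorem 3.1

(i) Differencing has operator norm at most $2^q$. On $\Theta(As)$, therefore, $\|Z\theta\|^2\ge4^{-q}TQ_{\min}\|\theta\|_E^2$. Lemma A.3 and (A3) give the lower bound.

If $\Psi\phi(2s)\ge32/\eta$, the right side of (A5) with $n=T$ is at most $e^{-k}\le1/2$. By (A4) and Lemma A.5,
$$\mathbf P\big(\Psi\phi(2s)\ge32/\eta\big)\lesssim\eta^{1/(2\nu+2)}+1/k.$$
Since $\eta$ is arbitrary and $\phi(As)\le\phi(2s)$, this proves the upper bound.

(ii) Let $\hat\theta$ minimize $\|\tilde y-\tilde Z\theta\|$ over $\Theta(s)$, and put $\Delta=\hat\theta-\theta_0\in\Theta(2s)$. Then $\|\tilde Z\Delta\|^2\le2\tilde\epsilon'\tilde Z\Delta$. The vector $\tilde\epsilon$ is Gaussian and independent of $x$, with covariance at most $4^q\sigma_0^2I$.

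Lemma A.1, applied given $x$, yields $TQ_{\min}\|\Delta\|_E^2\lesssim\sigma_0^2W$ with $\mathbf E[W^2\mid x]\lesssim k^2$. Lemma A.3 gives $\mathbf EQ_{\min}^{-2}\lesssim1$. Thus
$$\mathbf E\|\Delta\|_E^4\lesssim(\sigma_0^2k/T)^2, \tag{A6}$$
and (A3) gives the upper bound.

For the lower bound, fix $\eta$ so small that $I_{2T}\le\frac14\log|\mathcal A|$. We keep this value from now on. By (A4), every decoder errs with probability at least $1/2$ for large $T$.

Round the posterior mean of $\alpha$ to the nearest point of $\mathcal A$. An error forces the squared distance between $\alpha$ and its posterior mean to be at least $1/8$. So $V:=\operatorname{Cov}(\alpha\mid x,y_1,\dots,y_T)$ satisfies
$$\mathbf E\operatorname{tr}V\ge1/16. \tag{A7}$$
The Bayes risk for $\theta_0$ is therefore at least $\rho^2/16$. ∎

#### A.3.2 Proof of Theorem 3.2

*Upper bound.* Write $\hat R(\tau)=\sum_t\omega_t(y_t-Z_t'\hat\theta)$, with $\omega=0$ if $d\ge L$. If $d<L$, then $\sum_t\omega_tP(t)=P(\tau)$ for every polynomial of degree at most $p$.

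Also $|\omega_t|\lesssim1/d$. Indeed, the normalized Gram matrix of the powers of $(T-t)/d$ is uniformly nonsingular, as in Lemma A.2, and $(\tau-T)/d\le1$.

With $\Delta=\hat\theta-\theta_0$ and $U=Z_\tau-\sum_t\omega_tZ_t$,
$$\hat y_\tau-Z_\tau'\theta_0=U'\Delta+\sum_t\omega_t\epsilon_t.$$
The last sum has variance $\lesssim\sigma_0^2/b\lesssim\sigma_0^2k/T$. The lag weights of $U$, counted from date $m\tau$, are
$$B_u^\dagger(c)=B_u(c)-\sum_t\omega_tB_u\big(c-m(\tau-t)\big).$$

If $d<L$, polynomial reproduction shows that they vanish outside $[0,2md)\cup[C,C+2md)$. Since $\sum_t|\omega_t|\lesssim1$, we get $\|B_u^\dagger\|^2\lesssim E_{2md}(u)$. If $d\ge L$, this inequality is immediate. In both cases $B_u^\dagger$ is supported on $[0,3C)$, and (A2) gives
$$\sum_j\|B^\dagger_{\theta_j}\|^2\lesssim\Big(\frac{\min\{2d,L\}}{\min\{b,L\}}\Big)^{2\nu+1}\|\theta\|_E^2\lesssim\Psi(\ell)\|\theta\|_E^2.$$

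Let $\mathcal F$ be generated by the predictors and errors that enter the first $T_1$ observations, and by any independent randomization used in $\hat\theta$. Put $\bar U=\mathbf E[U\mid\mathcal F]$.

For large $T$, the dates entering $U$ are at least $T/8$ later than those in $\mathcal F$. The cross-covariance of these two blocks of predictors has operator norm at most $\sum_{|n|\ge T/8}\|\Gamma(n)\|_{op}\lesssim T^{-1/2}$. Gaussian conditioning gives, for all $\theta$,
$$\operatorname{Var}(U'\theta\mid\mathcal F)\lesssim\Psi(\ell)\|\theta\|_E^2,\qquad\operatorname{Var}(\bar U'\theta)\lesssim T^{-1}\Psi(\ell)\|\theta\|_E^2.$$
Consequently, with $W$ as in Lemma A.1,
$$\mathbf E\big[(\hat y_\tau-Z_\tau'\theta_0)^2\mid\mathcal F\big]\lesssim\sigma_0^2k/T+\Psi(\ell)\|\Delta\|_E^2+(\bar U'\Delta)^2, \tag{A8}$$
$$(\bar U'\theta)^2\lesssim(W/T)\,\Psi(\ell)\|\theta\|_E^2\quad\text{on }\Theta(As). \tag{A9}$$
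Take expectations, and use (A6), the Cauchy–Schwarz inequality and $k\le T$.

*Lower bound for $\ell\ge\min\{L,T/k\}$.* Let $\mathcal R$ be the Bayes risk under the prior of Section A.2, and put $\zeta_j=Z_{j,\tau}'u_*$. Then $\mathcal R=\rho^2\mathbf E[\zeta'V\zeta]$.

The matrix $V$ depends only on $y_1,\dots,y_T$ and on the $x_n$ with $m-C<n\le mT$. Given these, the $x_n$ with $mT<n\le m\tau$ have covariance at least $\kappa^{-1}I$, because Schur complements preserve this bound. They enter $\zeta$ through the lags $c<m\ell$.

We have $P_{u_*}^{(\nu)}(0)\ne0$, and $m\ell\ge p+1$ for large $T$. By (A1) and (A7),
$$\mathcal R\ge\frac{\rho^2}\kappa\,\mathbf E\operatorname{tr}V\sum_{c<m\ell}B_*(c)^2\gtrsim\sigma_0^2\frac kT\,\Psi\,\min\{\ell/L,1\}^{2\nu+1}\gtrsim\sigma_0^2\frac kT\Psi(\ell).$$

*Lower bound for $\ell<\min\{L,T/k\}$.* Here $\Psi(\ell)\asymp1$. We use the link between information and cumulative prediction risk (cf. Haussler and Opper, 1997). Let
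$$\mathcal R_t=\mathbf E\operatorname{Var}(Z_t'\theta_0\mid x,y_1,\dots,y_{t-1}).$$
The chain rule and the Gaussian entropy bound give $I_t-I_{t-1}\le\mathcal R_t/(2\sigma_0^2)$.

By stationarity, $\mathcal R$ is also the Bayes risk for $Z_t'\theta_0$ given $x$ and $y_{t-\ell-T+1},\dots,y_{t-\ell}$. For $t>2T$ these responses are among $y_1,\dots,y_{t-1}$, so $\mathcal R_t\le\mathcal R$. For every integer $J>2$, therefore,
$$I_{JT}-I_{2T}\le JT\mathcal R/(2\sigma_0^2).$$

Apply Theorem 3.1(i) at sample size $JT$. With probability tending to one, $\phi_{JT}(2s)\ge c_4/\Psi$, where $c_4$ does not depend on $J$. Fix $J\ge32/(c_4\eta)$. By (A5), $\alpha$ is then recovered with probability tending to one.

By (A4), $I_{JT}\ge\frac12\log|\mathcal A|$ for large $T$. Since $I_{2T}\le\frac14\log|\mathcal A|$, we conclude that $\mathcal R\gtrsim\sigma_0^2k/T$. ∎

#### A.3.3 Proof of Theorem 4.1

Let $\mu=Z(\theta-\theta_0)$, and let $\Lambda$ be the likelihood ratio of $(\theta,\sigma^2)$ to $(\theta_0,\sigma_0^2)$. A given set of $l$ active groups has prior probability
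$$G^v\,l!\Big/\prod_{i=0}^l(G^v+G-i),$$
which lies between $\frac12(2G^v)^{-l}$ and $l!\,G^{-vl}$.

*Denominator.* Let $\mathcal B$ be the set on which $\theta$ has the support of $\theta_0$, $\max_j\|\theta_j-\theta_{0,j}\|\le G^{-\bar a}/T$, and $1\le\sigma^2/\sigma_0^2\le1+1/T$. The condition on $\sigma^2$ has prior probability $\gtrsim1/T$. Each active group contributes slab probability
$$\gtrsim(G^{-2\bar a}/T)^g\exp(-\lambda_j\|\theta_{0,j}\|/\sigma_0).$$
Hence $-\log\Pi(\mathcal B)\lesssim k$.

On $\mathcal B$ we have $\mathbf E\|\mu\|^2\lesssim1$ and
$$\log\Lambda\ge-\tfrac12-(\|\mu\|^2+2|\epsilon'\mu|)/(2\sigma_0^2).$$
By the inequalities of Jensen and Markov, $\int\Lambda\,d\Pi\ge e^{-K_1k}$ with probability tending to one, for a constant $K_1$.

*Dimension.* We have
$$\mathbf E\int_{\theta\notin\Theta(As)}\Lambda\,d\Pi=\Pi\big(\theta\notin\Theta(As)\big)\le\sum_{l>As}G^{-(v-1)l}.$$
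For a large integer $A$ this is $o(e^{-K_1k})$. So the posterior concentrates on $\Theta(As)$.

*Fit.* Put $Y=\|\epsilon\|^2/(T\sigma_0^2)$. With probability tending to one, $|Y-1|\le\sqrt{k/T}$. By Lemma A.1 we may also assume that $(\epsilon'\mu)^2\le K_2\sigma_0^2k\|\mu\|^2$ for all $\theta\in\Theta(As)$.

If $\|\mu\|^2\ge M\sigma_0^2k$ with $M\ge16K_2$, then $\|\epsilon-\mu\|^2\ge\|\epsilon\|^2+M\sigma_0^2k/2$. Maximizing the likelihood over $\sigma^2$ gives, for large $T$,
$$\log\Lambda\le\frac T2(Y-1-\log Y)-\frac T2\log\Big(1+\frac{Mk}{2TY}\Big)\le\frac k2-\frac{Mk}8.$$
For large $M$, these parameters have vanishing posterior mass. Finally, Theorem 3.1(i) at sparsity $(A+1)s$ converts the bound on $\|\mu\|^2$ into the bound on $\|\theta-\theta_0\|^2$, after enlarging $M$. ∎

#### A.3.4 Proof of Theorem 4.2

Here $C\ge L\to\infty$. Let $F$ be the matrix with entries $B_\circ(mt-n)$, for $1\le t\le T$ and $m-C<n\le mT$. Let $X_j$ be the path of predictor $j$ over these dates, so that $Z_ju_\circ=FX_j$.

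*Step 1.* We show that, with probability tending to one,
$$\sqrt{\log G}\,\|F'z\|\lesssim\max_{j\le G}\|Z_j'z\|\qquad\text{for all }z\in\mathbb R^T. \tag{A10}$$
This is a version of the quotient property of Gaussian matrices (see Wojtaszczyk, 2010).

Let $\mathcal E$ be the row space of $F$, which has dimension at most $T$. Put $\gamma'=\gamma/(1+\gamma)$, so that $T\le G^{1-\gamma'}$. For a unit vector $a\in\mathcal E$, the vector $(X_j'a)_{j\le G}$ has covariance at least $\kappa^{-1}I$.

Increasing the covariance of a centered Gaussian vector lowers the probability of every symmetric convex set (Anderson, 1955). Hence
$$\mathbf P\Big(\max_j|X_j'a|\le\sqrt{\gamma'\log G/\kappa}\Big)\le\exp\big(-c_5G^{1-\gamma'/2}/\sqrt{\log G}\big).$$
This bound still tends to zero after summing over a $(1/T)$-net of the unit sphere of $\mathcal E$ with at most $(3T)^T$ points.

By Lemma A.1 and $\log G\le k\le T$, the projections of all the $X_j$ on $\mathcal E$ have norm $O(\sqrt T)$ with probability tending to one. The error from the net is therefore $O(T^{-1/2})$. Thus $\max_j|X_j'a|\gtrsim\sqrt{\log G}\,\|a\|$ for all $a\in\mathcal E$. Taking $a=F'z$ proves (A10).

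*Step 2.* By Lemma A.4 and $\nu\ge1$, the function $\hat\psi=\hat B_*/\hat B_\circ$ is smooth and periodic, with $|\hat\psi(\xi)|\lesssim(1+C|\xi|)^{-1}$. Its Fourier coefficients $\psi(l)$ are real and summable, and $B_*=B_\circ*\psi$. Therefore $Z_ju_*=FX_j^*$, where $X_j^*$ has entries $\sum_l\psi(l)x_{j,n-l}$.

For any choice of signs, $\sum_{j\in S}\pm X_j^*$ is a stretch of at most $2mT$ values of a stationary Gaussian process with spectral density $\lesssim s|\hat\psi|^2$. Its covariance has operator norm $\lesssim s$ and trace $\lesssim smT/C=sN$. Lemma A.1 and a union bound over the $2^s$ choices give
$$\max_\pm\Big\|\sum_{j\in S}\pm X_j^*\Big\|^2=O_P\big(s(N+s)\big).$$
Combining this with (A10), uniformly in $z$,
$$\frac1s\sum_{j\in S}|u_*'Z_j'z|\le O_P\Big(\sqrt{\frac{N+s}{s\log G}}\Big)\max_{j\le G}\|Z_j'z\|. \tag{A11}$$
Since $k\lesssim s\log G$, the random factor has the order claimed for $\chi_T$. On the exceptional event of Step 1 we may take it equal to one.

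*Step 3.* Let $z=y-Z\hat\theta$. The optimality conditions give $Z_j'z=\lambda\zeta_j$, where $\|\zeta_j\|\le1$ and $\zeta_j=\hat\theta_j/\|\hat\theta_j\|$ whenever $\hat\theta_j\ne0$. Let $\chi_T$ be twice the random factor in (A11). Then $\sum_{j\in S}|u_*'\zeta_j|\le s\chi_T/2$.

If $\hat\theta_j\ne0$, its error is at least the distance from $\theta_{0,j}$ to the line through $\zeta_j$. Hence
$$\|\hat\theta_j-\theta_{0,j}\|^2\ge\big\{u_*'\theta_{0,j}-(u_*'\zeta_j)(\zeta_j'\theta_{0,j})\big\}^2\ge(u_*'\theta_{0,j})^2-2|u_*'\zeta_j|\,\|\theta_{0,j}\|^2.$$
The resulting inequality is trivial if $\hat\theta_j=0$. Summing over $S$ proves (i).

For (ii), $\zeta_j$ has dual norm at most one and $\zeta_j'\hat\theta_j=\|\hat\theta_j\|_{(j)}$. So (A11) again gives $\sum_{j\in S}|u_*'\zeta_j|=o_P(s)$. For $j\in S$,
$$\beta\|u_*\|_{(j)}\le\zeta_j'\hat\theta_j+\|\hat\theta_j-\theta_{0,j}\|_{(j)}\le\beta|u_*'\zeta_j|+2\|\hat\theta_j-\theta_{0,j}\|_{(j)}.$$
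Sum over $S$ and apply the Cauchy–Schwarz inequality to obtain $\|\hat\theta-\theta_0\|\gtrsim\beta\sqrt s$. ∎

#### A.3.5 Proof of Theorem 4.3

Given Lemma A.3, we follow the argument of Bickel et al. (2009). Fix an integer $A\ge1+36/w_0^2$, choose $K$ accordingly, and work on the event $w_0\le Q_{\min}\le Q_{\max}\le1/w_0$.

Apply Lemma A.1 to single groups, conditionally on $x$. For large $K'$, with probability tending to one,
$$|\tilde\epsilon'\tilde Z_ju|\le\tfrac\lambda2E_H(u)^{1/2}\quad\text{for all }j\text{ and }u.$$
Let $S$ be a set of $s$ groups containing the support of $\theta_0$, and put $\Delta=\hat\theta-\theta_0$. Comparing the objective at $\hat\theta$ and $\theta_0$ gives
$$\|\tilde Z\Delta\|^2+\lambda\sum_{j\notin S}E_H(\Delta_j)^{1/2}\le3\lambda\sqrt s\,\|\Delta_S\|_E. \tag{A12}$$

Split $S^c$ into blocks $S_1,S_2,\dots$ of $(A-1)s$ groups, in decreasing order of $E_H(\Delta_j)$. By (A12),
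$$\sum_{i\ge2}\|\Delta_{S_i}\|_E\le\frac{3\|\Delta_S\|_E}{\sqrt{A-1}}\le\frac{w_0}2\|\Delta_S\|_E.$$
The triangle inequality then gives $\|\tilde Z\Delta\|\ge\frac12\sqrt{w_0T}\,\|\Delta_{S\cup S_1}\|_E$. Substituting in (A12),
$$\|\Delta_{S\cup S_1}\|_E+\sum_{i\ge2}\|\Delta_{S_i}\|_E\lesssim\lambda\sqrt s/T\lesssim\sigma_0\sqrt{k/T}.$$
Part (i) follows from (A3). For part (ii), apply (A9) to each block and sum, and then use (A8).

For a posterior draw, apply Theorem 4.1 at sample size $T_1$. With probability tending to one, $\Delta$ has $O(s)$ nonzero groups and $\|\tilde Z\Delta\|^2\lesssim\sigma_0^2k$. Lemma A.3 gives $\|\Delta\|_E^2\lesssim\sigma_0^2k/T$, and (A8) and (A9) apply again. ∎
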